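# Exact Finite Sample Tail Behavior of the Halfspace Median under Power and Exponential Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $n$ observations in $\mathbf R^d$, Zuo (2003) placed the finite sample tail performance of the halfspace median between $D=\lceil n/(d+1)\rceil$ and $n-D+1$. We determine its value for two standard classes of distributions, taking the median to be the barycenter of the deepest region. If $d\ge2$, $n\ge d+2$ and the density is $\|x\|^{-d-\gamma+o(1)}$ at infinity, the value is
$$\min\{D+(d-1)(D-1)/\gamma,\ 2D+d-3\}.$$
For normal distributions, and for elliptical exponential power tails with exponent at least one, it is $\lceil (n+d)/(d+1)\rceil$ when $n\ge\max\{d^2,d+4\}$. Under the same power tails, the known lower bound $m$ for estimators of halfspace depth at least $m/n$, $2\le m\le D$, is raised to its best possible value. For multivariate $t$ samples with $n\ge d+2$, the results show exactly which moments of the halfspace median are finite.

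*AMS Classification:* Primary 62G35; Secondary 62H12, 60D05.

*Key words and phrases:* Tail behavior, halfspace depth, halfspace median, breakdown point, heavy tails, existence of moments.

*Short running title:* Tail behavior of the halfspace median.

## 1 Introduction

Let $T_n$ be a translation equivariant location estimator based on a random sample $X_1,\dots,X_n$ from a random vector $X$ in $\mathbf R^d$, and take the true location to be $0$. With $n$ held fixed, how unlikely is a very large error? Jurečková (1981) measured this for $d=1$ by comparing the tail of $T_n$ with the tail of one observation. The multivariate version, due to Zuo (2003), is
$$B(T_n;u,a)=\frac{-\ln P(u'T_n>a)}{-\ln P(u'X>a)},\qquad \|u\|=1,\quad a\to\infty .$$
Its infimum and supremum over $u$ are denoted by $\underline B(T_n;a)$ and $\overline B(T_n;a)$. When both tend to the same limit, we call that limit the *tail performance* $B(T_n)$.

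For the halfspace median $HM_n$ of Tukey (1975) and Donoho and Gasko (1992), Theorem 4.1 of Zuo (2003) gives
$$D\le\liminf_{a\to\infty}\underline B(HM_n;a)\le\limsup_{a\to\infty}\overline B(HM_n;a)\le n-D+1. \tag{1.1}$$
Here $D/n$ is a depth reached by the median in every sample, and the largest admissible value is $D=\lceil n/(d+1)\rceil$. Theorems 3.1 and 4.2 of that paper give bounds of the same form for certain monotone estimators and L-estimators. On the line, the two ends of (1.1) differ by at most one. In $\mathbf R^d$ they differ by a factor of about $d$, and (1.1) does not say whether the answer depends on the distribution.

The relation between tail behavior and breakdown was developed by He, Jurečková, Koenker and Portnoy (1990), Lopuhaä and Rousseeuw (1991), Kušnier and Mizera (2001) and Jurečková (2012). Zuo (2000) treated depth trimmed means. Later work on the halfspace median includes its finite sample breakdown point (Liu, Zuo and Wang (2017)) and deviation inequalities describing its accuracy, or that of its variants, in large samples (Minsker and Shen (2024), Minsker and Yao (2026)). To our knowledge, none of this work closes the gap in (1.1) for $d\ge2$.

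In this paper the gap is closed for densities of order $\|x\|^{-d-\gamma+o(1)}$, for every $d\ge2$, $n\ge d+2$ and $\gamma>0$. It is also closed for normal and related light tailed distributions when $n\ge\max\{d^2,d+4\}$. Under power tails there are two competing ways for the median to be far out. Either $D$ large observations fall in a thin tube, or $2D+d-3$ large observations occur with no such alignment. The main work is to show that no mixture of the two, at any combination of scales, is more likely. This estimate applies to every depth region beyond the convex hull, and so to other estimators as well.

Section 2 gives the general result on depth regions and the sharp lower bound for estimators of given depth. Section 3 treats the halfspace median. Section 4 contains concluding remarks, and the proofs are in the Appendix.

## 2 Depth regions and a general result

Throughout, $d\ge2$, $n\ge d+2$ and $D=\lceil n/(d+1)\rceil$, so that $D\ge2$. The *depth* of a point $z$ is the least number of observations in a closed halfspace containing $z$. This is $n$ times the usual sample halfspace depth. Let $R_m$ be the set of points of depth at least $m$. For $m\ge1$ these sets are compact, convex and nested, and $R_D$ is never empty.

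Let $M_{n,m}$ be the barycenter of $R_m$, computed in its affine hull. Following the usual convention, $HM_n$ is the barycenter of the deepest nonempty $R_m$. Both estimators are affine equivariant.

Let $\sigma$ be the uniform distribution on the unit sphere. For $\gamma>0$ consider the following conditions, in which $c$ and $r_0$ are positive constants and $A$ ranges over Borel sets.

**C-Upper($\gamma$):** $P(\|X\|>r,\ X/\|X\|\in A)\le c\,r^{-\gamma}\sigma(A)$ for $r\ge r_0$.

**C-Lower($\gamma$):** $P(X\in A)\ge c\int_A\|x\|^{-d-\gamma}dx$ for $A\subset\{\|x\|\ge r_0\}$.

**C-Heavy($\gamma$):** $X$ has a density $f$ with $\ln f(x)/\ln\|x\|\to-(d+\gamma)$ as $\|x\|\to\infty$.

A nonsingular multivariate $t$ distribution with $\gamma$ degrees of freedom satisfies all three. None of the conditions requires symmetry. For $m\ge2$ put
$$L_m(\gamma)=\min\Big\{m+\frac{(d-1)(m-1)}{\gamma},\ 2m+d-3\Big\},\qquad \kappa_m=\frac{(d-1)(m-1)}{m+d-3}.$$
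The first term of the minimum is the smaller one exactly when $\gamma>\kappa_m$.

**Theorem 2.1** *Let $m\ge2$ and assume* C-Upper($\gamma$). *If $\gamma\ne\kappa_m$, then as $a\to\infty$,*
$$P(R_m\text{ contains a point of norm at least }a)=O\big(a^{-\gamma L_m(\gamma)}\big).$$
*If $\gamma=\kappa_m$, this probability is at most $a^{-\gamma L_m(\gamma)+o(1)}$.*

The next theorem identifies the tail performance that a given depth guarantees.

**Theorem 2.2** *Let $2\le m\le D$ and assume* C-Heavy($\gamma$).

(i) *If $T_n\in R_m$ for every sample, then $\liminf_{a\to\infty}\underline B(T_n;a)\ge L_m(\gamma)$.*

(ii) *The bound is attained: $B(M_{n,m})=L_m(\gamma)$.*

**Remark 2.1** (i) The earlier lower bound for such estimators is $m$, and $L_m(\gamma)>m$ for every $\gamma$. (ii) Zuo (2003) proves parts (A) and (B) of his Theorem 3.1 by showing that the monotone estimators concerned, with breakdown point $m/n$, lie in $R_m$. His Theorem 4.2 assumes this property. Under C-Heavy($\gamma$) and for $m\ge2$, the lower bound $m$ in those results can therefore be replaced by $L_m(\gamma)$. □

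## 3 Tail behavior of the halfspace median

### 3.1 Heavy tailed distributions

The median usually has depth well above $D$. Its tail performance is nevertheless that of $M_{n,D}$.

**Theorem 3.1** (i) *Under* C-Heavy($\gamma$),
$$B(HM_n)=L_D(\gamma)=\min\Big\{D+\frac{(d-1)(D-1)}{\gamma},\ 2D+d-3\Big\}.$$

(ii) *Assume* C-Upper($\gamma$) *and* C-Lower($\gamma$), *with $\gamma\ne\kappa_D$. There are $c_1,c_2>0$ such that, for all unit vectors $u$ and all large $a$,*
$$c_1a^{-\gamma L_D(\gamma)}\le P(u'HM_n>a)\le P(\|HM_n\|>a)\le c_2a^{-\gamma L_D(\gamma)}.$$

**Corollary 3.1** *Assume* C-Upper($\gamma$) *and* C-Lower($\gamma$), *and let $s>0$. Then $E\|HM_n\|^s<\infty$ if and only if*
$$s<\min\{\gamma D+(d-1)(D-1),\ \gamma(2D+d-3)\}.$$

**Remark 3.1** (i) Under C-Heavy($\gamma$) the lower end of (1.1) is never attained. Since $n-D+1\ge 2D+d-3+(d-2)(D-2)$, the upper end is attained exactly when $n\equiv1 \pmod{d+1}$, $\gamma\le1$, and $d=2$ or $D=2$. (ii) As $n\to\infty$,
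$$\frac{B(HM_n)}{n}\to\frac{\min\{2,\ 1+(d-1)/\gamma\}}{d+1},$$
whereas (1.1) allows any value between $1/(d+1)$ and $d/(d+1)$. (iii) A translation equivariant estimator has replacement breakdown point at most $\lfloor(n+1)/2\rfloor/n$ (Lopuhaä and Rousseeuw (1991)). For $30$ bivariate Cauchy observations this is $15/30$, while $B(HM_n)=19$. Thus the tail performance of the median can exceed $n$ times the highest possible breakdown point, even under heavy tails. □

### 3.2 Light tailed distributions

The following condition covers all nonsingular normal distributions.

**C-Light:** $X=AZ$ for a nonsingular matrix $A$, where $Z$ has a density $f$ with $-\ln f(z)/\|z\|^r\to c_0$ as $\|z\|\to\infty$, for some $c_0>0$ and $r\ge1$.

Put $D^*=\lceil(n+d)/(d+1)\rceil$. Thus $D^*=D$ if $n\equiv1\pmod{d+1}$, and $D^*=D+1$ otherwise.

**Theorem 3.2** *Assume* C-Light *and $n\ne d+3$. Then*
$$D\le\liminf_{a\to\infty}\underline B(HM_n;a)\le\limsup_{a\to\infty}\overline B(HM_n;a)\le D^*.$$
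*If in addition $n\ge d^2$ or $n\equiv1\pmod{d+1}$, then $B(HM_n)=D^*$.*

**Example 3.1** The table compares (1.1) with the values of $B(HM_n)$ given by Theorems 3.1 and 3.2.

| $d$ | $n$ | Interval (1.1) | Normal | $t$ with 6 d.f. | Cauchy |
|---|---|---|---|---|---|
| 2 | 30 | $[10,21]$ | 11 | 11.5 | 19 |
| 3 | 40 | $[10,31]$ | 11 | 13 | 20 |
| 5 | 60 | $[10,51]$ | 11 | 16 | 22 |

□

## 4 Concluding remarks

The tail performance of the univariate median is within one unit of $n/2$ whatever the distribution. For $d\ge2$ the distribution matters. For large $n$, the performance of the halfspace median moves from about $n/(d+1)$ under normal tails to about $2n/(d+1)$ under very heavy power tails. It is not determined by depth or breakdown point alone, because the probability that outliers line up also enters.

The bounds (1.1) need no assumption on the form of the tails, while our exact values do. The exact values also use the barycenter convention, although the lower bound $L_D(\gamma)$ holds for every choice of a deepest point. We have not determined the precise order of the tail probability at $\gamma=\kappa_D$, or the light tailed limit for the small sample sizes not covered by the last statement of Theorem 3.2.

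## Appendix: Proofs

Write $p=d-1$. The letters $c$ and $C$ denote positive constants that do not depend on $a$ or $u$.

**Proof of Theorem 2.1.** We use the classical device of a basis of maximal volume. The vectors are rescaled before the basis is chosen, an idea related to the normalizations of Barthe (1998) and Forster (2002).

Put $K=m+d-3$ and $\kappa=\kappa_m=p(m-1)/K$. Then $K\ge p$, $K-p+1=m-1$, and
$$\gamma L_m(\gamma)=\gamma m+K\min\{\gamma,\kappa\}.$$
The case $\gamma=\kappa$ follows from the others, since C-Upper($\gamma$) implies C-Upper($\gamma'$) for $0<\gamma'<\gamma$. So let $\gamma\neq\kappa$ and $a\ge\max\{r_0,3\}$. It suffices to bound the probability of the event $E_a$ that $R_m$ contains a point $z$ with $\|z\|\ge2da$.

Call an observation *far* if its norm exceeds $a$, and *near* otherwise. Let $N$ be the number of far observations. On $E_a$, the halfspace $\{x:z'x\ge\|z\|^2\}$ shows that $N\ge m$. Also $P(N\ge m+K)=O(a^{-\gamma(m+K)})$, which is within the asserted bound. We may therefore fix the set $J$ of far indices, with $|J|=N$ and
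$$g:=m+K-N\in\{1,\dots,K\}.$$

Adjoin to the near observations the $d$ standard unit vectors and $K$ copies of $0$. This does not lower any depth. Denote the resulting near points by $x_l$, and put
$$\rho_l=\ln\frac{a}{\max\{1,\|x_l\|\}}\in[0,\ln a].$$
Let $S$ be the sum of the $g$ smallest $\rho_l$, and set
$$S'=K\ln a-S\ge(N-m)\ln a,\qquad Q=1+\lceil\min\{S,S'\}\rceil,\qquad\lambda=pS/K.$$

For $i\in J$ let $Y_i=U_iX_i/\|X_i\|$, where the $U_i^d$ are uniform on $(0,1)$ and independent of each other and of the sample. By C-Upper($\gamma$), the measure $P(\|X_i\|>a,\ Y_i\in\cdot\,)$ has a density at most $Ca^{-\gamma}$ on the unit ball. Steps 1–5 prove the following.

*Claim.* On $E_a$, the vector $(Y_i)_{i\in J}$ lies in a set that is determined by the near points and has Lebesgue measure at most $CQe^{-\kappa S}$, where $C$ depends only on $n,d,m$.

*Step 1: Choice of a basis.* Take $z$ as in $E_a$ and put $\zeta=z/\|z\|$. For $t\in[0,1]$ define $v_i(t)=Y_i$ for far indices and $v_l(t)=e^{t\rho_l}x_l/a$ for near indices. All these vectors have norm at most one. For a set $G$ of indices, let $\rho(G)$ be the sum of $\rho_l$ over its near members. If $|G|=p$, put
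$$\Delta_G(t)=|\det(\zeta,\ v_j(t):j\in G)|=\Delta_G(0)e^{t\rho(G)}\le1 .$$
Call $G$ *$t$-maximal* if it maximizes $\Delta_G(t)$. The maximum is positive because of the adjoined unit vectors.

Let $t$ be the largest element of $\{0,1/Q,\dots,1\}$ for which some $t$-maximal $G$ satisfies
$$t\rho(G)\le t\lambda. \tag{A.1}$$
The value $0$ qualifies, so $t$ exists. Fix this $t$ and $G$, and write $v_j=v_j(t)$. Define linear functionals $\xi$ and $y_j$ by
$$x=\xi(x)\zeta+\sum_{j\in G}y_j(x)v_j .$$
By Cramer's rule and maximality, $|y_j(v_i)|\le1$ for every index $i$, near or far. Taking the inner product with $\zeta$ then gives $|\xi(v_i)|\le d$. In particular, near points satisfy $|\xi(x_l)|\le da$ and $|y_j(x_l)|\le ae^{-t\rho_l}$.

For $j\in G$ and real $s$, the halfspace
$$H_{j,s}=\{x:\xi(x)+sy_j(x)\ge\|z\|\}$$
contains $z$, and hence at least $m$ of the points. Since $\|z\|\ge 2da$, far points $X_i$ and near points $x_l$ satisfy
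$$X_i\in H_{j,s}\Rightarrow\xi(Y_i)+sy_j(Y_i)>0,\qquad x_l\in H_{j,s}\Rightarrow sy_j(x_l)>a\Rightarrow e^{t\rho_l}<|s|. \tag{A.2}$$
Let $I=\{i\in J:\xi(Y_i)>0\}$. Taking $s=0$ shows that $|I|\ge m$. Also $I\cap G=\emptyset$, because $\xi(v_j)=0$ for $j\in G$.

*Step 2: The determinant.* We show that
$$\Delta_G(t)\le e^{p}e^{-(1-t)\lambda}. \tag{A.3}$$
First, $\lambda-\rho(G)\le p\min\{S,S'\}\le pQ$. To see this, note that $\lambda\le S$ and $\lambda\le p\ln a$. If $N>m$, then $S'\ge\ln a$, so $\lambda\le pS'$. If $N=m$, then $I=J$, so $G$ has only near members, and $g=K$. In that case
$$\rho(G)\ge S-(K-p)\ln a=p\ln a-S'\ge\lambda-S'.$$

Inequality (A.3) is clear if $t=1$. Otherwise let $t'=t+1/Q$ and let $G'$ be $t'$-maximal. By the choice of $t$ we have $\rho(G')>\lambda$. Hence
$$1\ge\Delta_{G'}(1)\ge\Delta_{G'}(t')e^{(1-t')\lambda}\ge\Delta_G(t')e^{(1-t')\lambda}=\Delta_G(t)\,e^{(1-t)\lambda}e^{-(\lambda-\rho(G))/Q},$$
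which gives (A.3).

*Step 3: Constraints on the far points.* Fix $j\in G$. Let $\nu_j$ be the number of near members of $G\setminus\{j\}$, and put $h_j=g-\nu_j$. List the values $\rho_l$ of the near points outside $G\setminus\{j\}$ as $\rho_{j1}\le\rho_{j2}\le\cdots$.

For $1\le k\le h_j$ take $s=e^{t\rho_{jk}}$. The numbers of points in $H_{j,s}$ and in $H_{j,-s}$ add up to at least $2m$. Points indexed by $G\setminus\{j\}$ lie in neither halfspace. By (A.2), no near point lies in both, and at most $k-1$ near points lie in their union. There are $N-(p-1-\nu_j)$ far points outside $G\setminus\{j\}$. So the number of far points lying in both halfspaces is at least
$$2m-(N-p+1+\nu_j)-(k-1)=h_j-k+2 .$$
By (A.2), each of these has its index in $I$ and satisfies $|y_j(Y_i)|/\xi(Y_i)<e^{-t\rho_{jk}}$.

If $h_j\ge1$, choose two such indices $i_0,i_{h_j}$ for $k=h_j$. Then choose one new index $i_k$ for each of $k=h_j-1,\dots,1$. This gives distinct $i_0,\dots,i_{h_j}\in I$, depending on $j$, with
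$$\left|\frac{y_j(Y_{i_k})}{\xi(Y_{i_k})}-\frac{y_j(Y_{i_0})}{\xi(Y_{i_0})}\right|<2e^{-t\rho_{jk}},\qquad1\le k\le h_j. \tag{A.4}$$

Any $g$ or more of the $\rho_l$ sum to at least $S$. Thus $\sum_{k=1}^{h_j}\rho_{jk}\ge S-\rho(G\setminus\{j\})$, and this remains true when $h_j\le0$ and the sum is empty. Summing over $j$ and using (A.1),
$$t\sum_{j\in G}\sum_{k=1}^{h_j}\rho_{jk}\ \ge\ t\{pS-(p-1)\lambda\}=t\kappa S. \tag{A.5}$$

*Step 4: Elimination of $z$.* Let $o\in I$ maximize $\xi(Y_i)$, so that $0<\xi(Y_o)\le d$. The vectors $Y_o$ and $v_j$, $j\in G$, form a basis. Its absolute determinant is $\delta=\xi(Y_o)\Delta_G(t)$. By Hadamard's inequality and (A.3),
$$0<\delta\le\min\{1,\ de^pe^{-(1-t)\lambda}\}. \tag{A.6}$$
For $i\in I$ write $Y_i=\alpha_iY_o+\sum_{j\in G}\beta_{ij}v_j$. Then $\alpha_i=\xi(Y_i)/\xi(Y_o)$ and $\beta_{ij}=y_j(Y_i)-\alpha_iy_j(Y_o)$. Together with (A.4), this gives
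$$0<\alpha_i\le1,\qquad|\beta_{ij}|\le2,\qquad\left|\frac{\beta_{i_kj}}{\alpha_{i_k}}-\frac{\beta_{i_0j}}{\alpha_{i_0}}\right|<2de^{-t\rho_{jk}}\quad(j\in G,\ 1\le k\le h_j). \tag{A.7}$$
Once $t,G,I,o$ and the index lists are specified, conditions (A.6) and (A.7) do not involve $z$.

*Step 5: Volume.* There are at most $CQ$ choices of $t,G,I,o$ and the lists, with $|I|\ge m$, $I\cap G=\emptyset$ and (A.1). Fix one. Hold fixed all $Y_i$ with $i\notin I\setminus\{o\}$, which fixes the basis of Step 4. Change variables from the remaining $Y_i$ to $(\alpha_i,\beta_{ij})$. By (A.6) and $(m-1)\lambda=\kappa S$, the Jacobian satisfies
$$\delta^{|I|-1}\le\delta^{m-1}\le Ce^{-(1-t)\kappa S}.$$

Now fix the $\alpha_i$. For each $j$ with $h_j\ge1$, the pairs $\{i_0,i_k\}$ form a tree. Root it at $o$ if $o$ is one of its vertices, recalling that $\alpha_o=1$ and $\beta_{oj}=0$. Otherwise root it at $i_0$. Given the $\beta$-coordinate at the parent end of edge $k$, (A.7) confines the coordinate at the other end to an interval of length at most $4de^{-t\rho_{jk}}$. All other coordinates lie in $[-2,2]$. By (A.5), the admissible $\beta$'s have measure at most $Ce^{-t\kappa S}$.

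Multiplying by the Jacobian, integrating over the remaining bounded variables and summing over the choices proves the Claim.

*Step 6: Integration over the near points.* Let $E_J$ denote expectation restricted to the event that all observations outside $J$ are near. By the Claim, the contribution of $J$ to $P(E_a)$ is at most
$$Ca^{-\gamma N}E_J[Qe^{-\kappa S}].$$
Put $W=\max\{1,\|X\|\}$. Since $P(W>r)\le Cr^{-\gamma}$, for $s>0$ with $s\ne\gamma$ we have
$$E[(W/a)^s;\,W\le a]\le Ca^{-\min\{s,\gamma\}}.$$
The value $e^{-s\rho_l}=a^{-s}$ of an adjoined point obeys the same bound. Bounding $e^{-sS}$ by the sum of $\prod e^{-s\rho_l}$ over all sets of $g$ near points, and using independence, we obtain
$$E_J[e^{-sS}]\le Ca^{-g\min\{s,\gamma\}}.$$

If $\gamma<\kappa$, choose $s\in(\gamma,\kappa)$. From $Q\le2+S$ we get $Qe^{-\kappa S}\le Ce^{-sS}$. The contribution is then at most $Ca^{-\gamma(N+g)}=Ca^{-\gamma(m+K)}$.

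If $\gamma>\kappa$, choose $s\in(\kappa,\gamma)$. From $Q\le2+S'\le Ce^{(s-\kappa)S'}$ we get $Qe^{-\kappa S}\le Ca^{(s-\kappa)K}e^{-sS}$. Since $K-g=N-m$, the contribution is at most
$$Ca^{-\gamma N-\kappa K+s(N-m)}\le Ca^{-\gamma m-\kappa K}.$$
This completes the proof. □

The remaining proofs use two classical facts.

**(F1)** (Rado (1946).) Any sample of at least $(d+1)(m-1)+1$ points in $\mathbf R^d$ has $R_m\ne\emptyset$.

**(F2)** (Minkowski–Radon inequality; see Bonnesen and Fenchel (1934), §34.) If $T$ is the barycenter of a nonempty compact convex set $R\subset\mathbf R^d$ and $w$ is linear, then
$$\frac{\max_Rw+d\min_Rw}{d+1}\le w(T)\le\frac{d\max_Rw+\min_Rw}{d+1}.$$

We also use the familiar samples clustered at the vertices of a simplex. Let $q_0,\dots,q_d$ be affinely independent, with barycentric coordinates $\phi_0,\dots,\phi_d$, and let $0<\eta<1/(2d)$. Let $O_j$ be an open ball centered at $q_j$, so small that $\phi_i<\eta$ on $O_j$ for all $i\ne j$. Suppose that the sample lies in these balls, with $n_j$ points in $O_j$. The halfspace $\{\phi_j\ge\eta\}$ contains $n_j$ observations, so $n_j<k$ implies $\phi_j<\eta$ on $R_k$. Since $\sum\phi_j=1$, we obtain:

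**(F3)** If $n_j<k$ for all $j\ge1$, then $\phi_0>1-d\eta$ on $R_k$. If also $n_0<k$, then $R_k=\emptyset$.

The first lemma is Gale's (1956) construction with a particular choice of nodes.

**Lemma A.1** *Let $e_1,\dots,e_q$ be a basis of $\mathbf R^q$, and let $k\ge1$ and $\varepsilon>0$. There are $2k+q-1$ vectors such that every nonzero linear functional is positive on at least $k$ of them. They can be chosen so that $k$ are within $\varepsilon$ of $e_1$, another $k$ are within $\varepsilon$ of $-e_1$, and the rest are $e_2,\dots,e_q$.*

**Proof.** Let $\mu(t)=(1,t,\dots,t^{q-1})$. Take $0<t_1<\dots<t_{2k}<1$, and $t_{2k+j}=j$ for $1\le j<q$. Consider the vectors $(-1)^i\mu(t_i)$. A nonzero functional takes on them the values $(-1)^i\pi(t_i)$, where $\pi$ is a nonzero polynomial of degree less than $q$.

Suppose that fewer than $k$ of these values are positive, and delete the corresponding indices. Each deletion lowers the number of runs of equal parity by at most two, so at least $q+1$ runs remain. Hence $\pi$ weakly alternates in sign at $q+1$ nodes. Its divided difference over these nodes is zero and is a sum of terms of one sign. So $\pi$ vanishes at all $q+1$ nodes, a contradiction.

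Finally, apply the linear isomorphism sending $\mu(0)$ to $e_1$ and $(-1)^j\mu(j)$ to $e_{j+1}$, and take $t_{2k}$ small. □

**Lemma A.2** *Assume* C-Lower($\gamma$). *Let $T=M_{n,m}$ with $2\le m\le D$, or let $T=HM_n$ and $m=D$. Then $P(u'T>a)\ge ca^{-\gamma L_m(\gamma)}$ for all unit vectors $u$ and all large $a$.*

**Proof.** We construct one event for each term in $L_m(\gamma)$.

*(a) $m$ observations in a tube.* For a unit vector $e$, let $q_0=e$ and let $q_1,\dots,q_d$ be the vertices of a regular simplex inscribed in the unit sphere of $e^\perp$. Then $\phi_0(x)=e'x$. Take $\eta=1/(4d)$ and balls $O_j$ of a common radius at most $1/2$ that does not depend on $e$.

Since $n-m\ge d(m-1)$ and $n-D\le dD$, we can write $n-m=n_1+\dots+n_d$ with all $n_j\ge m-1$, and with all $n_j\le D$ if $m=D$. Put $b=8(d+1)a$ and $\ell=2r_0$. Let $A$ be the linear map that multiplies $e$ by $b$ and $e^\perp$ by $\ell$. Let $\Gamma_e$ be the event that $X_1,\dots,X_m\in AO_0$ and that, for each $j\ge1$, a prescribed group of $n_j$ other observations lies in $AO_j\cap\{|e'x|\le1\}$.

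For large $a$, the latter sets lie in a fixed bounded part of $\{\|x\|\ge r_0\}$ and have volumes bounded below. The set $AO_0$ has volume $cb$ and lies in $\{b/2\le\|x\|\le2b\}$. Therefore
$$P(\Gamma_e)\ge cb^{-m(\gamma+d-1)}.$$

On $\Gamma_e$, consider the subsample made of $X_1,\dots,X_m$ and $m-1$ points from each other group. It has $(d+1)(m-1)+1$ points. Applying (F1) and (F3) to its image under $A^{-1}$ shows that it has a point of depth at least $m$ with $e'x>b/2$. This point belongs to $R_m$. If $m=D$, then (F3) also gives $R_{D+1}=\emptyset$, so that $HM_n=M_{n,D}$.

The convex hull of the sample lies in $\{e'x\ge-1\}$ and within distance $2\ell$ of the line $\mathbf Re$. By (F2), $e'T\ge(b/2-d)/(d+1)$. If $u'e\ge1/2$, it follows that $u'T\ge e'T/2-2\ell>a$ for large $a$.

On $\Gamma_e$ the angle between $X_1$ and $e$ is at most $\ell/b$. The cap $\{e:u'e\ge1/2\}$ contains at least $cb^{d-1}$ unit vectors at mutual angles greater than $2\ell/b$, and their events $\Gamma_e$ are disjoint. Hence
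$$P(u'T>a)\ge ca^{-\gamma m-(d-1)(m-1)}.$$

*(b) $2m+d-3$ observations without alignment.* Let $e_0,\dots,e_p$ be an orthonormal basis with coordinates $x_0,\dots,x_p$. Put
$$w_j(x)=x_j-\frac1{2d}\sum_{i=0}^px_i\quad(0\le j\le p),\qquad w_d(x)=-\frac12\sum_{i=0}^px_i .$$
Then $w_0+\dots+w_d=0$. Rotate the basis so that $w_0(x)$ is a positive multiple of $u'x$. All sets below rotate with the basis, so the constants do not depend on $u$. The open cones
$$V_j=\{w_j>0,\ w_i<0\text{ for all }i\ne j\},\qquad 0\le j\le d,$$
are nonempty, since $e_j\in V_j$ for $j\le p$ and $-\sum e_j\in V_d$.

Apply Lemma A.1 in the span of $e_1,\dots,e_p$, with $k=m-1$. Replace each of the $m-1$ vectors $v$ near $-e_1$ by $e_0+\varepsilon v$. For small $\varepsilon$ this gives vectors $z_2,\dots,z_{2m+d-3}$. Of these, $m-1$ lie in $V_0$, another $m-1$ lie in $V_1$, and one lies in each of $V_2,\dots,V_p$.

Every nonzero linear $w$ with $w(e_0)\ge0$ is positive on at least $m-1$ of these vectors. If $w$ does not vanish on the span of $e_1,\dots,e_p$, this follows from Lemma A.1. Otherwise $w(e_0)>0$, and the vectors in $V_0$ serve. By compactness, there is $\delta\in(0,1)$ such that every $w$ with $\|w\|=1$ and $w(e_0)\ge-\delta$ exceeds $3\delta$ on at least $m-1$ of them.

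Put $z_1=\delta e_0\in V_0$. Choose $0<\varepsilon'\le\delta^2/2$ so that the closed $\varepsilon'$-ball about each $z_i$ lies in the same cone as $z_i$. For large $b$, consider the following event:

- $\|X_i/b-z_i\|<\varepsilon'$ for $i\le2m+d-3$;
- every other observation lies in a prescribed fixed ball inside some $V_j\cap\{\|x\|\ge r_0\}$.

If $m=D$, prescribe the balls so that each cone holds at most $D$ observations in all. This is possible because $n\le(d+1)D$. The event has probability at least $cb^{-\gamma(2m+d-3)}$. The number of observations in the fixed balls is
$$n-(2m+d-3)\ge(d-1)(m-2)+1\ge m-1 .$$

On this event $X_1\in R_m$. Indeed, let $\|w\|=1$. If $w(e_0)\ge-\delta$, then at least $m-1$ other observations satisfy
$$w(X_i/b)>3\delta-\varepsilon'\ge\delta+\varepsilon'\ge w(X_1/b).$$
If $w(e_0)<-\delta$, then $w(X_1/b)<-\delta^2/2$. For large $b$, all observations in the fixed balls then satisfy $w(X_i)\ge w(X_1)$. Counting $X_1$ itself gives at least $m$ points in either case.

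If $m=D$, the halfspaces $\{w_j\ge0\}$ cover $\mathbf R^d$ and each holds at most $D$ observations. So $R_{D+1}=\emptyset$ and $HM_n=M_{n,D}$.

Let $C_1$ exceed all $|w_j|$ on the fixed balls. For $j\ge1$ the halfspace $\{w_j\ge C_1\}$ holds at most $m-1$ observations, so $w_j<C_1$ on $R_m$. Hence $w_0\ge-dC_1$ on $R_m$, while $w_0(X_1)\ge cb$. By (F2), $u'T>a$ when $b$ is a sufficiently large fixed multiple of $a$. Thus $P(u'T>a)\ge ca^{-\gamma(2m+d-3)}$. □

**Proofs of Theorems 2.2 and 3.1 and Corollary 3.1.** C-Heavy($\gamma$) implies C-Upper($\gamma'$) and C-Lower($\gamma''$) whenever $0<\gamma'<\gamma<\gamma''$. The halfspace $\{u'x>a\}$ lies in $\{\|x\|>a\}$ and contains the ball of radius $a/2$ about $2au$. Hence $P(u'X>a)=a^{-\gamma+o(1)}$ uniformly in $u$.

The function $\gamma\mapsto\gamma L_m(\gamma)$ is continuous. Letting $\gamma'\uparrow\gamma$ in Theorem 2.1 gives Theorem 2.2(i). Letting $\gamma''\downarrow\gamma$ in Lemma A.2 then gives Theorem 2.2(ii). It also gives Theorem 3.1(i), because $HM_n\in R_D$.

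Theorem 3.1(ii) combines Theorem 2.1 and Lemma A.2 directly. Under the assumptions of Corollary 3.1, including the case $\gamma=\kappa_D$, the same two results give
$$ca^{-\gamma L_D(\gamma)}\le P(\|HM_n\|>a)\le a^{-\gamma L_D(\gamma)+o(1)}.$$
Integrating against $a^{s-1}\,da$ proves the corollary. □

**Proof of Theorem 3.2.** By affine equivariance we may take $X=Z$. For every $\varepsilon\in(0,1)$,
$$E\exp\{(1-\varepsilon)c_0\|X\|^r\}<\infty. \tag{A.8}$$
Markov's inequality and the mass of the unit ball about $(a+1)u$ give $-\ln P(u'X>a)\sim c_0a^r$ uniformly in $u$.

*Upper bound.* Fix $\eta\in(0,1/(2d))$. Let $q_0=u$, and let $q_1,\dots,q_d$ be the vertices of a regular simplex inscribed in the sphere of radius $\eta$ in $u^\perp$. Then $\phi_0(x)=u'x$. Take balls $O_j$ as in (F3), with radii at most $\eta/2$. We construct a nonempty open set $\mathcal O\subset(\mathbf R^d)^n$ of samples lying in these balls such that
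$$n_0=D^*,\qquad n_j<D^*\ \ (j\ge1),\qquad R_{D^*}\ne\emptyset .$$

If $n\equiv1\pmod{d+1}$, take $n_0=D$ and $n_j=D-1$ for $j\ge1$, and use (F1).

Otherwise $D^*=D+1$, and we have $n\ge2D+d$. For $D=2$ this holds because $n\ge d+4$. For $D\ge3$ it follows from
$$n\ge(d+1)(D-1)+2=2D+(d-1)(D-1).$$
Apply Lemma A.1 with $k=D$ and the basis $q_1-q_0,\dots,q_d-q_0$. Multiply the $D$ vectors near $-(q_1-q_0)$ by a small positive number. Then add $q_0$ to all the vectors, and include $q_0$ itself as a sample point. This gives $D+1$ points in $O_0$, $D$ points in $O_1$, and one point in each other ball.

Every open halfspace with the sample point $q_0$ on its boundary contains at least $D$ of the other points. By compactness of the unit sphere, this persists under small perturbations of all the points, including $q_0$. So that sample point has depth at least $D+1$ on an open set of configurations. Put the remaining $n-2D-d\le(d-1)(D-1)$ points in $O_2,\dots,O_d$, keeping at most $D$ in each. This defines $\mathcal O$, and the sets for different $u$ may be taken to be rotations of one another.

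On $\mathcal O$ we have $HM_n\in R_{D^*}$, so $u'HM_n>1-d\eta$ by (F3). Put $b=a/(1-d\eta)$. A sample in $b\mathcal O$ has $D^*$ points of norm at most $b(1+\eta)$. Its other points have norm at most $2b\eta$, and all norms are at least $b\eta/2$. Therefore, uniformly in $u$,
$$P(u'HM_n>a)\ge P\big((X_1,\dots,X_n)\in b\mathcal O\big)\ge\exp\big\{-(c_0+o(1))\,b^r[D^*(1+\eta)^r+n(2\eta)^r]\big\}.$$
Letting $a\to\infty$ and then $\eta\to0$ gives $\limsup\overline B(HM_n;a)\le D^*$.

*Lower bound.* The bound $D$ is (1.1), and it settles the case $n\equiv1\pmod{d+1}$. It remains to treat $D^*=D+1$ and $n\ge d^2$. Here $D\ge d$. Let $h_1\ge\dots\ge h_n$ be the ordered values of $u'X_i$. We claim that
$$u'HM_n\le\frac{dh_D+h_{D+1}}{d+1}. \tag{A.9}$$

If $R_{D+1}\ne\emptyset$, then $u'HM_n\le h_{D+1}$ and (A.9) holds. Otherwise $HM_n$ is the barycenter of $R_D$, and $u'x\le h_D$ on $R_D$. Delete an observation with projection $h_1$. At least $(d+1)(D-1)+1$ observations remain, so by (F1) they have a point of depth at least $D$. That point lies in $R_D$ and has projection at most $h_{D+1}$. Now (F2) gives (A.9).

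Since $D\ge d$, (A.9) implies
$$u'HM_n\le\frac{Dh_D+h_{D+1}}{D+1}\le\frac{h_1+\dots+h_{D+1}}{D+1}.$$
As $r\ge1$, the event $u'HM_n>a$ therefore forces $\sum\|X_i\|^r>(D+1)a^r$ over some set of $D+1$ observations. By (A.8), independence and Markov's inequality,
$$P(u'HM_n>a)\le C\exp\{-(1-\varepsilon)c_0(D+1)a^r\}.$$
Since $\varepsilon$ is arbitrary, $\liminf\underline B(HM_n;a)\ge D+1$. □

## References

[1] Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* **134** 335–361.

[2] Bonnesen, T., and Fenchel, W. (1934). *Theorie der konvexen Körper.* Springer, Berlin.

[3] Donoho, D. L., and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20** 1803–1827.

[4] Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* **65** 612–625.

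[5] Gale, D. (1956). Neighboring vertices on a convex polyhedron. In *Linear Inequalities and Related Systems* (H. W. Kuhn and A. W. Tucker, eds.) 255–263. Princeton University Press.

[6] He, X., Jurečková, J., Koenker, R., and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* **58** 1195–1214.

[7] Jurečková, J. (1981). Tail-behavior of location estimators. *Ann. Statist.* **9** 578–585.

[8] Jurečková, J. (2012). Tail-behavior of estimators and of their one-step versions. *J. Soc. Française Statist.* **153** (1).

[9] Kušnier, J., and Mizera, I. (2001). Tail behavior and breakdown properties of equivariant estimators of location. *Ann. Inst. Statist. Math.* **53** 244–261.

[10] Liu, X., Zuo, Y., and Wang, Q. (2017). Finite sample breakdown point of Tukey's halfspace median. *Sci. China Math.* **60** 861–874. arXiv:1604.07039.

[11] Lopuhaä, H. P., and Rousseeuw, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Ann. Statist.* **19** 229–248.

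[12] Minsker, S., and Shen, Y. (2024). Improved performance guarantees for Tukey's median. arXiv:2410.00219.

[13] Minsker, S., and Yao, S. (2026). Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056.

[14] Rado, R. (1946). A theorem on general measure. *J. London Math. Soc.* **21** 291–300.

[15] Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. Intern. Congr. Math. Vancouver 1974* **2** 523–531.

[16] Zuo, Y. (2000). Finite sample tail behavior of the multivariate trimmed mean based on Tukey–Donoho halfspace depth. *Metrika* **52** 69–75.

[17] Zuo, Y. (2003). Finite sample tail behavior of multivariate location estimators. *J. Multivariate Anal.* **85** 91–105. Theorem numbers refer to the manuscript revised in April 2000.
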